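# Weighted Capacitated Comb Inequalities for the Single Truck and Trailer Routing Problem with Satellite Depots

Claude

*Autonomous unpublished manuscript*

**Abstract.** The single truck and trailer routing problem with satellite depots (STTRPSD) asks for capacitated truck trips, each of which returns to the satellite depot where it began. Belenguer et al. (2016) proved four comb inequalities for these trips. We derive all four from one inequality that allows depots anywhere in the comb, and we add two families in which the teeth are classified by residual demand. Our main result concerns combs that have a depot outside the teeth on each side of the handle. Suppose that demands are unit, or that each half of every depot-free tooth fits in the truck. Then the two families, with capacity and nonnegativity constraints, imply every valid inequality with nonnegative coefficients on the cuts of the comb. For a given comb with $t$ teeth and known cut values, they are separated exactly in $O(t\log t)$ operations. For unit demands and under explicit size conditions, they define facets of the polytope of truck trips. Finally, we construct metric instances in which a single new inequality gives the optimal cost of the truck trips. On these instances the earlier combs, all single-depot inequalities, all uncapacitated multi-depot inequalities, and the set partitioning relaxation together give at most $5/6+\varepsilon$ of that cost.

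*Keywords:* comb inequalities; cutting planes; facets; truck and trailer routing problem; multi-depot vehicle routing

## 1. Introduction

In the STTRPSD (Villegas et al. 2010), a truck pulls a trailer along a first-level tour through some satellite depots. Customers are served on second-level trips, which the truck makes alone. Each such trip must respect the truck capacity and must end where the trailer was left. The same two requirements appear in multi-depot vehicle routing and in location routing. This paper studies what they imply jointly for the cuts of a comb.

Comb inequalities originate in the traveling salesman problem (Chvátal 1973; Grötschel and Padberg 1979), where Finet and Drouin-Touchette (2026) show their separation to be NP-hard. Laporte and Nobert (1984) adapt them to the capacitated vehicle routing problem (CVRP). Araque (1990) studies combs for unit demands, and Cornuéjols and Harche (1993) obtain facets for the different positions of a single depot. Lysgaard, Letchford, and Eglese (2004) use strengthened combs in a branch-and-cut algorithm. The path-bin inequalities of Augerat and Pochet (see Augerat 1995; Naddef and Rinaldi 2002) take their right-hand side (RHS) from a bin packing problem with at most two teeth per bin. We borrow that idea in §3.1.

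For several depots and no capacities, Benavent and Martínez (2013) introduce H-combs, which have depots in the handle, and T-combs, which have depots in the teeth. Contardo, Cordeau, and Gendron (2013) give location routing combs based on depot capacities. Uit het Broek et al. (2021) develop inequalities for asymmetric multi-depot problems, and Liguori et al. (2023) strengthen set partitioning models of location routing.

The closest work is that of Belenguer et al. (2016), who bring the truck capacity into H-combs and T-combs. Their Propositions 1–4 establish the validity of four inequalities in which every cut has coefficient one. They do not determine the best RHS, consider other coefficients, or prove facet results.

We first unify their inequalities and give conditions under which the resulting RHS is best possible. Our main result, Proposition 4, describes all valid inequalities with nonnegative coefficients on the cuts of a comb. It requires a depot outside the teeth on each side of the handle, and a regularity condition that always holds for unit demands. The proof rests on the description of perfectly matchable node sets by Balas and Pulleyblank (1989).

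Section 2 fixes the model. Section 3 presents the inequalities, the complete description, and the facets. Section 4 treats separation, §5 compares lower bounds, and §6 concludes. The proofs are in the appendix.

## 2. Model and Notation

Let $V=V_d\cup V_c$ consist of the satellite depots, called depots from now on, and the customers. Every customer is adjacent to every other node. The truck capacity is $Q$, and customer $v$ has demand $0<q_v\le Q$. *Unit demands* means that all $q_v=1$ and $Q$ is an integer.

For $S\subseteq V_c$, let $D(S)$ be its demand and $k(S)=\lceil D(S)/Q\rceil$. Let $r(S)$ be the least number of bins of capacity $Q$ that hold $S$. The edges leaving a node set $S$ form $\delta(S)$, and those inside it form $\gamma(S)$. For any vector $y$, we write $y(S)$ for the sum of its entries over $S$.

A *trip* leaves a depot, visits customers of total demand at most $Q$, and returns to the same depot. A *solution* is a set of trips that visits each customer once. We identify it with its vector $x$ of edge multiplicities, and $P$ denotes the convex hull of these vectors. Every solution can be completed by a first-level tour, so $P$ is the projection of the STTRPSD polytope onto the second-level variables.

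A *comb* consists of a handle $H\subseteq V$ and pairwise disjoint teeth $T_1,\dots,T_t\subseteq V$ whose *halves* $A_i=T_i\cap H$ and $B_i=T_i\setminus H$ are nonempty. Its *sides* are $H$ and $V\setminus H$. Its *outer sets* are
$$H_0=H\setminus\bigcup_iT_i,\qquad O_0=V\setminus\Big(H\cup\bigcup_iT_i\Big).$$
The comb is *two-sided* if both outer sets contain a depot. A tooth is *anchored* if it contains a depot and *free* otherwise. The corresponding index sets are $N$ and $F$. We write
$$\Lambda(x)=x(\delta(H))+\sum_{i=1}^t x(\delta(T_i)).$$

An H-comb has only free teeth and has a depot in its handle. For H-combs, Belenguer et al. (2016) prove
$$\Lambda(x)\ge\sum_i\big(2k(A_i)+2k(B_i)-1\big)+1\quad\text{if $t$ is odd},\tag{1}$$
$$\Lambda(x)\ge\sum_i\big(2k(A_i)+2k(B_i)\big)\quad\text{if }k(T_i\cup T_j)=k(T_i)+k(T_j)\text{ for all }i\ne j,\tag{2}$$
$$\Lambda(x)\ge g+1\quad\text{if }g=\sum_i\big(r(A_i)+r(B_i)+r(T_i)\big)\text{ is odd}.\tag{3}$$
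A T-comb has only anchored teeth and has no depot in its handle. For T-combs they prove
$$\Lambda(x)\ge2r(H_0)+2\sum_i r(A_i).\tag{4}$$

## 3. Valid Inequalities

### 3.1. Combs with Depots in Arbitrary Positions

A subset of a tooth is *mixed* if it meets both halves. A *profile* of a free tooth $T_i$ is a triple $(a_i,s_i,\rho_i)$, with integers $a_i\ge s_i\ge0$ and $0<\rho_i\le Q$, that has the following property. Whenever $T_i$ is packed into $p$ bins, $p\ge a_i-s_i$, and at least $a_i-p$ of the bins are mixed and have demand at least $\rho_i$.

**Lemma 1.** *Every free tooth has the* rounded profile
$$a_i=k(A_i)+k(B_i),\qquad s_i=a_i-k(T_i)\in\{0,1\},\qquad\rho_i=D(T_i)-(k(T_i)-1)Q,$$
*and the* packing profile
$$a_i=r(A_i)+r(B_i),\qquad s_i=a_i-r(T_i),\qquad\rho_i=\min\Big\{Q,\ \min_{v\in A_i}q_v+\min_{v\in B_i}q_v\Big\}.$$

We use rounded profiles unless stated otherwise. A free tooth is *regular* if each of its halves $S$ can be packed into $k(S)$ bins of which at least $k(S)-1$ are full. This holds for every free tooth under unit demands. It also holds for arbitrary demands when $D(A_i),D(B_i)\le Q$.

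For an anchored tooth, let $R_i$ be its depot-free half, with $R_i=\varnothing$ if there is none, and put $a_i=r(R_i)$. The *core* $C$ is the union of those outer sets that contain no depot.

Create $s_i$ *tokens* of size $\rho_i$ for each free tooth. Let $b$ be the least number of bins of capacity $Q$ that hold all tokens and all customers of $C$, with at most two tokens per bin.

**Proposition 1.** *For every comb and every choice of profiles, the inequality*
$$\Lambda(x)\ge2\sum_{i=1}^ta_i-2s(F)+2b\tag{5}$$
*is valid for $P$. With rounded profiles, some solution attains equality in each of the following cases:*

*(a) the comb is two-sided and its free teeth are regular;*

*(b) some depot lies outside the teeth and every free tooth has demand at most $Q$.*

Inequality (5) implies (1)–(4). Since $b\ge\lceil s(F)/2\rceil$, it gives
$$\Lambda(x)\ge2\sum_ia_i-2\lfloor s(F)/2\rfloor.\tag{6}$$
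This implies (1) with rounded profiles and (3) with packing profiles. The hypothesis of (2) says that $\rho_i+\rho_j>Q$ for all $i\ne j$, so $b\ge s(F)$ and (2) follows. A T-comb has no tokens and has $H_0\subseteq C$, which gives (4).

The RHS is simple when $C=\varnothing$. Let $F_1=\{i\in F:s_i=1\}$, and let $G$ be the graph on $F_1$ in which $i$ and $j$ are adjacent when $\rho_i+\rho_j\le Q$. Then (5) reads
$$\Lambda(x)\ge2\sum_ia_i-2\nu(G),$$
where $\nu(G)$ is the size of a maximum matching. For example, take $Q=10$ and five free teeth with demands $3,3,3,8,8$. The RHS is 18, whereas (1) and (3) give 16 and (2) does not apply.

### 3.2. T-Combs with All Depots in the Teeth

By Proposition 1(b), the RHS of (4) is best possible if a depot lies outside the teeth. In the remaining case it can be improved. Put $\sigma_i=k(A_i)Q-D(A_i)$. Let $\omega$ be the minimum of $|J|+2y+z$ over sets $J\subseteq\{1,\dots,t\}$ and integers $y,z\ge0$ satisfying
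$$\sigma(J)+yQ\ge D(H_0),\qquad\sigma(J)+(y+z)Q\ge D(H_0\cup O_0).\tag{7}$$

**Proposition 2.** *If the teeth of a T-comb contain all depots, then $\Lambda(x)\ge2\sum_ik(A_i)+2\omega$ is valid for $P$. For unit demands, some solution attains equality.*

For example, take unit demands, $Q=10$, $t=2$, $|A_1|=|A_2|=6$, $|H_0|=5$, and $O_0=\varnothing$. The RHS rises from 6 in (4) to 8.

### 3.3. Weighted Combs and the Complete Description

Choose a threshold $\theta$ from
$$\Theta=\{Q/2\}\cup\{\rho_i:i\in F_1,\ \rho_i\le Q/2\}.$$
A tooth $i\in F_1$ is *heavy* if $\rho_i>Q-\theta$ and *medium* if $\theta\le\rho_i\le Q-\theta$. Anchored teeth always count as heavy. For any set $L$ of heavy teeth and any set $M$ of medium teeth, empty sets included, consider
$$x(\delta(H))+\sum_{i\in L}x(\delta(T_i))+\frac12\sum_{i\in M}x(\delta(T_i))\ge2a(L)+a(M),\tag{8}$$
$$x(\delta(H))+\sum_{i\in L\cup M}x(\delta(T_i))\ge2a(L\cup M)-|M|+1\qquad(|M|\text{ odd}).\tag{9}$$

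**Proposition 3.** *Inequalities (8) and (9) are valid for $P$, for every comb.*

Our main result states that, for two-sided combs with regular teeth, no other nonnegative coefficients and no other RHS give anything further.

**Proposition 4.** *Consider a two-sided comb whose free teeth are regular, and let $\bar x\ge0$. The following statements are equivalent.*

*(i) $\bar x$ satisfies all inequalities (8) and (9) of the comb, and $\bar x(\delta(T_i))\ge2k(T_i)$ for all $i\in F$.*

*(ii) Some $x\in P$ satisfies $x(\delta(H))\le\bar x(\delta(H))$ and $x(\delta(T_i))\le\bar x(\delta(T_i))$ for all $i$.*

*Consequently, nonnegativity and the constraints in (i) imply every inequality*
$$\lambda_0x(\delta(H))+\sum_i\lambda_ix(\delta(T_i))\ge c_0,\qquad\lambda_0,\dots,\lambda_t\ge0,$$
*that is valid for $P$.*

### 3.4. Facets

For $i\in F_1$, let $\alpha_i=D(A_i)-(k(A_i)-1)Q$ and $\beta_i=D(B_i)-(k(B_i)-1)Q$, so that $\rho_i=\alpha_i+\beta_i$.

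**Proposition 5.** *Assume unit demands. Consider a two-sided comb all of whose teeth are free and belong to $L\cup M$.*

*(a) Inequality (8) defines a facet of $P$ if $|L|\ge3$, the set $M$ is empty or contains three teeth with $\rho_i\le Q/2$, and all teeth satisfy $\rho_i\le3Q/5$ and $\alpha_i,\beta_i<2Q/5$.*

*(b) Inequality (9) defines a facet of $P$ if $|M|\ge3$, all $i\in M$ satisfy $\rho_i\le Q/3$, and all $i\in L$ satisfy $\alpha_i\le Q/4$ and $\beta_i\le Q/2$.*

The size conditions of (a) hold for $Q=10$ with $(\alpha_i,\beta_i)=(3,3)$ on $L$ and $(2,3)$ on $M$. Those of (b) hold for $Q=12$ with $(3,6)$ on $L$ and $(2,2)$ on $M$. Both families therefore contain facets with arbitrarily many, arbitrarily large teeth of both classes.

## 4. Separation

The following procedure takes a comb as input. It optimizes over the threshold, the teeth to keep, and their coefficients.

**Proposition 6.** *Given the profiles and the $t+1$ cut values of a comb, a most violated inequality among (8) and (9) can be found in $O(t\log t)$ arithmetic operations and comparisons.*

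Without two-sidedness, the problem of recognizing valid weighted combs is hard.

**Proposition 7.** *Given an instance, a comb, and an integer $c_0$, it is coNP-hard to decide whether $x(\delta(H))+\frac12\sum_ix(\delta(T_i))\ge c_0$ is valid for $P$. This holds even with one depot, unit demands, and free teeth of demand $Q$.*

## 5. Comparison of Lower Bounds

An inequality that improves (1)–(4) on one comb might still follow from other known constraints. To exclude this, we compare with the intersection of four relaxations of $P$:

- $P_1$ consists of the vectors $x\ge0$ that lie in the CVRP polytope, with unlimited fleet, after the depots are merged. It satisfies every inequality valid for that polytope, including the capacity, strengthened comb, and path-bin inequalities.
- $P_2$ is the polytope $P$ with the capacity restriction removed. It satisfies every uncapacitated multi-depot inequality, including the path-elimination constraints.
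- $P_3$ is the projection of the set partitioning relaxation. It consists of the nonnegative combinations of feasible trips that cover every customer exactly once.
- $P_4$ is defined by (1)–(4) for all combs to which they apply.

**Proposition 8.** *For every $\varepsilon>0$, there is a unit-demand instance with two depots and nonnegative costs $c$ satisfying the triangle inequality such that*
$$\min\{cx:x\in P_1\cap P_2\cap P_3\cap P_4\}\le(5/6+\varepsilon)\min\{cx:x\in P\}.$$
*The minimum over $P$ is positive, and a single inequality (8) yields it as a lower bound.*

## 6. Conclusions and Future Work

For two-sided combs with regular free teeth, inequalities (8) and (9) complete the list of valid inequalities with nonnegative coefficients on the cuts of the comb. They include facets, are easily separated on a given comb, and can raise a strong lower bound by a factor approaching $6/5$.

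We have not determined the best RHS for irregular teeth, or for H-combs with large teeth and all depots in the handle. We have also not tested the inequalities computationally. Applying Proposition 6 to the candidate combs produced by existing heuristics would be a natural first experiment.

## Appendix. Proofs

For a given comb and vector $x$, put
$$h=\tfrac12x(\delta(H)),\qquad p_i=\tfrac12x(\delta(T_i)),\qquad u_i=a_i-p_i,\qquad u_i^+=\max\{u_i,0\}.$$
Inequalities (8) and (9) become
$$2h\ge2u(L)+u(M),\tag{10}$$
$$2h\ge2u(L\cup M)-|M|+1.\tag{11}$$

A *piece* is a maximal subpath of a trip inside a free tooth. A solution has exactly $p_i$ pieces in a free tooth $T_i$. By the definition of a profile, $u_i^+\le s_i$, and we can *mark* $u_i^+$ mixed pieces of $T_i$, each of demand at least $\rho_i$.

**Proof of Lemma 1.** Suppose $m$ of the $p$ bins are mixed. Splitting them shows that
$$p+m\ge r(A_i)+r(B_i)\ge k(A_i)+k(B_i).$$
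Also $p\ge r(T_i)\ge k(T_i)$. This settles the packing profile. For the rounded profile, $a_i-p>0$ forces $p=k(T_i)$, and then every bin holds at least $\rho_i$. □

**Lemma 2.** *Fix a comb, any profiles, and a solution. Define $b'$ like $b$, but with only $u_i^+$ tokens for each $i\in F$. Then $h-u(N)\ge b'$.*

**Proof of Lemma 2.** Consider a trip with edge vector $\tau$. Let $j$ be its number of marked pieces and $m$ the number of sets $R_i$ that it meets. Let $e=1$ if it meets $C$, and $e=0$ otherwise. We claim that
$$\tfrac12\tau(\delta(H))+\tfrac12\sum_{i\in N}\tau(\delta(T_i))\ge m+\max\{\lceil j/2\rceil,e\}.\tag{12}$$

If the trip stays inside one anchored tooth, then $j=e=0$ and $m\le1$. When $m=1$ it crosses $\delta(H)$, so (12) holds.

Otherwise, every anchored tooth that the trip meets contributes at least one to the left side. There are two cases.

1. The trip crosses $\delta(H)$. The number of crossings is even, positive, and at least $j$, so (12) holds.
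2. The trip stays on one side. Then $j=0$, and only $e=1$ needs attention. In that case the outer set on this side has no depot, so the depot of the trip lies in an anchored tooth $T_i$. The set $R_i$ is empty or lies on the other side. Thus $T_i$ contributes to the left side without being counted in $m$.

The core customers of the trip and the tokens of its marked pieces have total size at most $Q$. They therefore fit in $\max\{\lceil j/2\rceil,e\}$ bins with at most two tokens each. At least $a_i$ trips meet $R_i$. Summing (12) over all trips gives $h+p(N)\ge a(N)+b'$. □

**Lemma 3.** *Consider a two-sided comb with regular free teeth. Let $N'\subseteq N$, and let $J\subseteq F_1$ be partitioned into $m$ groups, each a single node or an edge of $G$. Then some solution has $h=m+a(N')$, with $u_i=1$ on $J$, $u_i=a_i$ on $N'$, and $u_i=0$ elsewhere.*

**Proof of Lemma 3.** Fix depots $d\in H_0$ and $d'\in O_0$. Split each half $S$ of each free tooth into $k(S)-1$ full *blocks* and one *residual block*, and order each block as a path.

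For $i\in J$, join the two residual blocks by one edge into a path of demand $\rho_i$. Call these teeth *joined* and the other free teeth *split*. Serve the joined paths of each group on one trip that crosses $\delta(H)$ twice. Serve every other block on its own trip from whichever of $d,d'$ lies on its side.

Serve $R_i$ by $a_i$ trips. Base them at a depot of $T_i$ if $i\in N'$, and otherwise at whichever of $d,d'$ lies on the side of $R_i$. Each remaining customer shares a half or an outer set with a depot, and is served alone from that depot. This solution has the stated values. □

We call the solutions just constructed *standard*.

**Proof of Proposition 1.** Giving each omitted token its own bin shows that
$$b\le b'+s(F)-u^+(F)\le b'+s(F)-u(F).$$
Lemma 2 then gives $h-u(N)-u(F)\ge b-s(F)$, which is (5).

In case (a), the core is empty. Apply Lemma 3 with $J=F_1$, grouped according to an optimal packing.

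In case (b), we may assume that $O_0$ contains a depot $d'$, by complementing $H$ if necessary. Then $C\subseteq H_0$, and each free tooth has profile $(2,1,D(T_i))$. Turn each bin of an optimal packing into a trip from $d'$. The trip enters $H$ through the first tooth of the bin, if any, visits the core customers of the bin, and leaves $H$ through the second tooth, if any. These trips contribute $2b+2|F|$ to $\Lambda$.

Serve each $R_i$ by $a_i$ trips from a depot of $T_i$, which contributes $2a(N)$. The remaining customers can be served without crossing any cut of the comb. The total equals the RHS of (5). □

**Proof of Proposition 2.** Fix a solution and define:

- $y_i$, the number of trips based in $T_i$ that leave $T_i$ and meet $H$;
- $n_i$, the number of trips that meet $A_i$ or are counted in $y_i$;
- $z$, the number of trips that meet $O_0$ but not $H$.

Put $e_i=n_i-k(A_i)\ge0$.

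A trip that stays in $T_i$ and meets $A_i$ crosses $\delta(H)$. A trip counted in some $y_i$ crosses $\delta(H)$, and it crosses $\delta(T_j)$ whenever it is counted in $n_j$. A trip counted in $z$ crosses the cut of its own tooth. Hence
$$\tfrac12\Lambda(x)\ge\sum_i(n_i+y_i)+z=\sum_ik(A_i)+\sum_i(e_i+y_i)+z.$$

The trips counted in $y_i$ carry at most $\min\{y_iQ,\sigma_i+e_iQ\}$ demand from outside the teeth. Therefore $J=\{i:y_i>e_i\}$, $y=\sum_i\min\{y_i,e_i\}$, and $z$ satisfy (7). Validity follows from $|J|+2y\le\sum_i(e_i+y_i)$.

For unit demands, take an optimal $(J,y,z)$. Serve the customers of $B_i$ inside $B_i$. Serve $A_i$ by $k(A_i)$ trips from a depot of $T_i$, all full except possibly the last.

For $i\in J$, extend the last trip through at most $\sigma_i$ customers, first in $H_0$ and then in $O_0$. This adds at most 2 to $\Lambda$. Use up to $y$ further trips through $H_0$ and then $O_0$, each adding at most 4, and up to $z$ trips through $O_0$, each adding 2. By (7), all outer customers can be assigned to these trips. □

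**Proof of Proposition 3.** Apply Lemma 2 to the comb with teeth $L\cup M$. A token of a heavy tooth cannot share a bin with another token of this comb. Hence
$$h\ge u(L)+\lceil u^+(M)/2\rceil.$$
This implies (10). If $|M|$ is odd, then $u^+(M)\le|M|$ gives $\lceil u^+(M)/2\rceil\ge u^+(M)-(|M|-1)/2$, which implies (11). □

The next proof uses the following theorem. A node set is *matchable* if it is the set of ends of a possibly empty matching. For a node set $S$, let $\Gamma(S)$ consist of the nodes outside $S$ that have a neighbor in $S$. Let $\kappa(S)$ be the number of components induced by $S$.

**Theorem (Balas and Pulleyblank 1989).** *The convex hull of the incidence vectors of the matchable sets of a graph is described by $0\le y\le1$ and*
$$y(S)-y(\Gamma(S))\le|S|-\kappa(S),\tag{13}$$
*where $S$ ranges over the sets whose induced components are single nodes or nonbipartite graphs of odd order.*

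**Proof of Proposition 4.** The constraints in (i) are valid and have nonnegative coefficients on the cuts, so (ii) implies (i). The final assertion follows from (ii) in the same way. It remains to derive (ii) from (i). Compute $h$ and $u$ from $\bar x$. Then $u_i^+\le s_i$ on $F$ and $u_i^+\le a_i$ on $N$.

*Step 1: reduction to $F_1$.* Inequalities (10) and (11) remain true with $u^+$ in place of $u$. For (10), delete the teeth with $u_i<0$ from $L$ and $M$. The same deletion proves (11) unless $M$ contains such a tooth. If it does, then $u^+(M)\le|M|-1$, and (11) for $u^+$ follows from (10) for $u^+$.

Anchored teeth can always be included in $L$. Thus $h'=h-u^+(N)$ and $u^+$ satisfy (10) and (11) for all admissible $L,M\subseteq F_1$. For $\theta=\min\Theta$, every tooth of $F_1$ is heavy or medium, so
$$z:=2h'-u^+(F_1)\ge0.$$

*Step 2: an auxiliary graph.* Add $m\ge\max\{2,2z\}$ dummy nodes to $G$, each adjacent to all other nodes. Put $y_i=u_i^+$ on $F_1$ and $y_i=z/m$ on the dummy nodes. Then $0\le y\le1$, and the entries of $y$ sum to $2h'$. We verify (13) for every nonempty $S$ whose components have odd order.

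If $S$ contains a dummy node, then $\kappa(S)=1$ and $\Gamma(S)$ is the complement of $S$. Inequality (13) becomes
$$\sum_{i\in S}(1-y_i)+\sum_{i\notin S}y_i\ge1.$$
That dummy node contributes $1-z/m$, and any second dummy node contributes at least $z/m$. So the inequality holds.

Now let $S\subseteq F_1$ and $Z=F_1\setminus(S\cup\Gamma(S))$. All dummy nodes lie in $\Gamma(S)$, so (13) is equivalent to
$$2h'\ge2y(S)+y(Z)-|S|+\kappa(S).\tag{14}$$
Choose $j\in S\cup Z$ with least $\rho_j$. If $\rho_j>Q/2$, then (10) with $\theta=Q/2$, $L=S\cup Z$, and $M=\varnothing$ proves (14).

Otherwise take $\theta=\rho_j$, and partition $S\cup Z$ into its heavy teeth $L$ and its medium teeth $M$. The set $M$ consists of $j$ and its neighbors in $S\cup Z$. The nodes of $L$ have no neighbors in $S\cup Z$. There are two cases.

1. $j\in Z$. No node of $S$ is adjacent to $j$, so $S\subseteq L$. By (10), $2h'\ge2y(S)+y(Z)$, which implies (14).
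2. $j\in S$. No node of $Z$ is adjacent to $j$, so $M\subseteq S$. Hence $M$ is a component of $S$, and all other components are single nodes. Thus $|M|$ is odd and $|S|-\kappa(S)=|M|-1$. By (11), $2h'\ge2y(S\cup Z)-|M|+1$, which implies (14).

*Step 3: construction of $x$.* By the theorem above, $y$ is the expected incidence vector of a random matchable set $U$. A matching with ends $U$ partitions $J=U\cap F_1$ into at most $|U|/2$ single nodes and edges of $G$. The expected number of groups is therefore at most $h'$.

Put each $i\in N$ with $a_i>0$ into $N'$ with probability $u_i^+/a_i$. Let $x\in P$ be the expectation of the solution given by Lemma 3. Then
$$\tfrac12x(\delta(H))\le h'+u^+(N)=h,\qquad\tfrac12x(\delta(T_i))=a_i-u_i^+\le p_i\quad\text{for all }i.$$
This is (ii). □

**Proof of Proposition 5.** Write the inequality as $cx\ge c_0$, and let $\lambda_i\in\{1/2,1\}$ be the coefficient of tooth $i$. Call a solution *tight* if it attains equality. Serving each customer alone from the opposite side gives a solution that is not tight. It therefore suffices to show that every equation $fx=f_0$ satisfied by all tight solutions is a combination of $cx=c_0$ and the degree equations $x(\delta(v))=2$, $v\in V_c$.

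The following standard solutions are tight. Any set of heavy teeth is joined, each on its own trip. In case (a), any matching of medium teeth is joined. In case (b), all medium teeth but one are joined in pairs, and the last is either split or joined on its own trip. Permuting the customers within a half preserves tightness.

The hypotheses give $t\ge3$, with $Q\ge5$ in (a) and $Q\ge6$ in (b). In (a), if $M\neq\varnothing$, then $G[M]$ contains a triangle. It also contains a tooth with $\rho_i=\theta$, which is adjacent to all other medium teeth.

In this proof, a customer outside the teeth also counts as an unmixed piece. A *link* is an edge between two customers that are not in a common tooth. For a customer $v$ in a tooth, let $\pi(v)$ be the residual block of its half, relabeled so that $v$ is at the required end. For other customers, let $\pi(v)$ be $v$ alone. Trips built below are based on the side of their first customer.

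*Step 1: every link $vv'$ occurs in a tight solution.* We start from tight standard solutions and preserve $h$ and all $p_i$.

In case (a), if $v$ and $v'$ lie on the same side, concatenate $\pi(v)$ and $\pi(v')$. If they lie on opposite sides and one of them, say $v$, is in a heavy tooth, join that tooth and append $\pi(v')$ at $v$. Both loads are below $Q$.

In the remaining situation of (a), let $v\in H$ and $v'\notin H$, and join three heavy teeth. If $\pi(v)$ has more than $\lfloor Q/5\rfloor$ customers, shorten it to that length, keeping $v$. Attach the removed part to the other residual block of its tooth. Append the resulting mixed piece to the second heavy trip, where it provides the return crossing of $\delta(H)$. The load is an integer at most $6Q/5-\lfloor Q/5\rfloor<Q+1$. Treat $\pi(v')$ likewise, using the third heavy trip. Now append $\pi(v)$ and $\pi(v')$, connected by $vv'$, to the end in $H$ of the first heavy path. The load is at most $3Q/5+2Q/5$.

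In case (b), there are four situations.

1. Both $v$ and $v'$ are in medium teeth. Arrange three joined medium paths in a cycle with one link inside each side and one link in $\delta(H)$, so that $vv'$ is one of these links. Insert a depot into another of the links, on the side of one of its ends. This *triple trip* crosses $\delta(H)$ four times and replaces the trips of a pair and a single tooth.
2. Only $v$ is in a medium tooth. Join this tooth on its own trip and append $\pi(v')$ at $v$. The load is at most $Q/3+Q/2$.
3. Neither is in a medium tooth, and they lie on the same side. Concatenate $\pi(v)$ and $\pi(v')$.
4. Neither is in a medium tooth, $v\in H$, and $v'\notin H$. If $v'$ is in a heavy tooth, join it and append $\pi(v)$ at $v'$, for a load of at most $3Q/4+Q/4$. Otherwise append $\pi(v)$ and then $v'$ to the end in $H$ of the unpaired medium path, for a load of at most $Q/3+Q/4+1\le Q$.

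In all cases, the trip using $vv'$ has an unmixed piece or is a triple trip.

*Step 2: edges at depots.* The *closure* of a trip is the cycle obtained by shortcutting its depot. Shortcutting does not increase any cut. Inserting a depot into a link $vv'$ changes no cut of the comb if the depot lies on the side of $v$ or of $v'$. By validity, moving the depot of a trip to a link in this way preserves tightness. Step 1 therefore shows that $f_{ve}+f_{v'e}$ is the same for all depots $e$ on the side of $v$ or of $v'$.

Fix two depots $e,e'$ and put $\Delta(v)=f_{ve}-f_{ve'}$. Then $\Delta(v)=-\Delta(v')$ for every link $vv'$ in $\delta(H)$. Since $t\ge3$, these links form a connected bipartite graph on $V_c$. Hence $\Delta$ is constant on the customers of $H$ and takes the opposite value on the other customers. If $e$ and $e'$ lie on the same side, a link inside that side shows that $\Delta=0$.

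Adding degree equations, we may thus assume that $f=0$ on depot edges inside a side. Then $f$ has a common value $\mu$ on depot edges in $\delta(H)$. Modulo the degree equations, $cx$ is $x(\delta(H))-2\sum_i\lambda_ix(\gamma(T_i))$ plus a constant. After subtracting $\mu$ times this form, $f$ vanishes on all depot edges. We show that now $f=0$.

*Step 3: links.* Consider a trip with $m\ge2$ pieces in a tight solution. Its first and last pieces are not in a common tooth, since otherwise moving the depot to a link would decrease $cx$. Its closure therefore has $m$ links, counted with multiplicity. Moving the depot among them shows that $f$ has a common value $\phi$ on these links. They contribute $(m-1)\phi$ to $fx$.

If the trip has an unmixed piece, remove that piece and serve it from its own side. No cut increases, so the solution stays tight and no two pieces merge. If $m\ge3$, the closure of the shortened trip retains an old link, so its links again have value $\phi$. For every $m\ge2$, the contribution thus becomes $(m-2)\phi$. Hence $\phi=0$.

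A triple trip can be replaced by a trip for a single tooth and a trip for a pair that retains the link inside $H$. This preserves tightness and changes the contribution from $2\phi$ to $\phi$, so again $\phi=0$. By Step 1, $f$ vanishes on all links.

*Step 4: edges inside teeth.* Each tooth occurs both split and joined in tight standard solutions. In either configuration, the contribution of $\gamma(T_i)$ to $fx$ is invariant under permutations within $A_i$ and within $B_i$. The two configurations differ by one edge between the halves. Hence $f$ has a constant value $\phi_i$ on all edges between $A_i$ and $B_i$.

Let $v,v'\in A_i$ be distinct. Take $T_i$ split if it is a medium tooth in case (a), and otherwise joined on its own trip. After relabeling, $v$ is an end of a piece and $v'$ is its neighbor. Move $v$ to a free end of the residual block of $B_i$.

If $T_i$ is joined, its trip has room for $v$ and still crosses $\delta(H)$ twice. If $T_i$ is split, append the new mixed piece to the trip of a joined heavy tooth $j$. This is feasible because $\rho_j+\beta_i<Q$. In both cases the solution stays tight, so $f_{vv'}=\phi_i$. The argument for $B_i$ is symmetric.

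Since $x(\gamma(T_i))=|T_i|-p_i$, it follows that $\sum_i\phi_iu_i$ is constant on tight solutions. Joining or splitting one heavy tooth gives $\phi_i=0$ on $L$. In case (b), doing so with the unpaired medium tooth gives $\phi_i=0$ on $M$. In case (a), we obtain $\phi_i+\phi_j=0$ for every edge of $G[M]$. This graph is connected and contains a triangle unless $M$ is empty, so $\phi_i=0$ on $M$. Thus $f=0$. □

**Proof of Proposition 6.** Fix $\theta$. In (10) and (11), a best $L$ consists of the heavy teeth with $u_i>0$. In (10), a best $M$ consists of the medium teeth with $u_i>0$. In (11), it is an odd set of medium teeth maximizing $\sum_{i\in M}(2u_i-1)$.

Sort the teeth by $\rho_i$ and scan $\Theta$ in decreasing order. Teeth only leave the heavy class and only enter the medium class. Maintain the sums of $u_i^+$ over both classes, together with the best odd and even subset sums of $2u_i-1$ over the medium class. Each change takes constant time. One further pass recovers $L$ and $M$ for the best threshold. □

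**Proof of Proposition 7.** An instance of 3-PARTITION consists of integers $n_1,\dots,n_{3m}$ strictly between $Q/4$ and $Q/2$, with sum $mQ$. It asks whether they can be divided into $m$ groups of sum $Q$. The problem is NP-complete in unary encoding (Garey and Johnson 1979).

Create free teeth with $|A_i|=n_i$ and $|B_i|=Q-n_i$, let $H=\bigcup_iA_i$, and add one depot. For a solution, let $J=\{i:p_i=1\}$. At most $h$ trips meet $H$, and they carry all of $H$ and every $B_i$ with $i\in J$. Thus $2h\ge2m+|J|$, strictly if $J\ne\varnothing$. Since $\sum_ip_i\ge6m-|J|$, we obtain
$$2h+\sum_ip_i\ge8m.$$

Equality requires $J=\varnothing$, $h=m$, and $p_i=2$ for all $i$. The trips meeting $H$ are then filled by customers of $H$. No piece is mixed, so each $A_i$ is one piece, and these trips define a 3-partition. Conversely, a 3-partition gives equality when each $B_i$ is served separately. Hence the inequality with $c_0=8m+1$ is valid exactly when no 3-partition exists. □

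**Proof of Proposition 8.** Let $\ell\ge2$ be even, let $w\ge3$ be an integer, and put $Q=4w+4$. Create $t=2\ell+2$ free teeth. The $\ell$ teeth in $L$ have $w+3$ customers in each half, and the $\ell+2$ teeth in $M$ have $w$ customers in each half. The outer sets are $H_0=\{d\}\cup W$ and $O_0=\{d'\}\cup W'$, where $d,d'$ are the depots and $|W|=|W'|=4t$.

For $\theta=2w$, the teeth of $L$ are heavy and those of $M$ are medium. Let $cx$ be the left side of (8). It is a nonnegative combination of cuts, so $c$ satisfies the triangle inequality. Inequality (8) states $cx\ge6\ell+4$, and the standard solution with all teeth split attains this value.

*The fractional point.* Put $n_i=1+3/w$ on $L$ and $n_i=1$ on $M$. Call the halves, $W$, $W'$, $\{d\}$, and $\{d'\}$ the *classes*. Let $x^*$ be invariant under permutations within classes, with the following totals between distinct classes:

- $n_i$ for each of the pairs $(W,A_i)$, $(A_i,B_i)$, and $(B_i,W')$;
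- $4t$ for each of the pairs $(d,W)$ and $(d',W')$;
- zero for all other pairs.

The degree equations determine the totals within classes. We have
$$cx^*=3n(L)+2n(M)=5\ell+4+9\ell/w.$$
The ratio to $6\ell+4$ tends to $5/6$ as $\ell,w\to\infty$. It remains to show that $x^*$ lies in all four relaxations.

*Membership in $P_1$, $P_2$, and $P_3$.* A *strand* is a path through some customers of $A_i$ followed by some customers of $B_i$. We use two partitions of the teeth into strands. In the first, taken with weight $1-3/w$, each tooth is one strand. In the second, taken with weight $3/w$, each heavy tooth is instead divided into two strands, one of which has two customers. Both partitions have an even number of strands, and tooth $i$ has $n_i$ strands on average.

For $P_1$, put each strand on an *open trip* that visits $d$, a customer of $W$, the strand, a customer of $W'$, and $d'$. Its load is at most $2w+8\le Q$.

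For $P_2$, pair the strands. Each pair forms a trip that visits $d$, a customer of $W$, the first strand, a customer of $W'$, the second strand reversed, another customer of $W$, and $d$. In both constructions, different trips use different outer customers.

For $P_3$, pair the teeth within $L$ and within $M$. For each pair, use a trip of the form just described whose strands have $w$ customers in each half. Its load is $4w+3\le Q$. Give it the weight $n_i$ of its teeth. Each half then has total coverage $n_iw$, equal to its size.

Counted with weights, each construction uses at most $2t$ customers of $W$ and at most $2t$ edges at $d$. Serving the rest of $W$ from $d$ one at a time gives $d$ degree at least $4t$. Serving them four at a time, possibly with one smaller group, gives degree at most $4t$. A convex combination gives exactly $4t$. Do the same for $W'$ and $d'$. For $P_3$, these additional trips take fractional weights.

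Averaging over permutations within classes now gives $x^*$ in each construction. Thus $x^*\in P_1\cap P_2\cap P_3$.

*Membership in $P_4$.* We show that each integer system of trips used for $P_1$ satisfies (1)–(4) on every comb. From now on, the comb notation refers to that arbitrary comb. In such a system all node degrees are even. Call an open trip *short* if its load is at most $Q/2$. Exactly $\ell$ open trips are not short, and at least $\ell+2$ are short.

Suppose that no set of the comb separates $d$ from $d'$. Replacing $d'$ by $d$ then gives a solution with the same value of $\Lambda$, and the inequalities hold. We may therefore assume that some set of the comb separates the depots.

For (1) and (3), the pieces of each tooth still form a packing. Hence $u_i^+\le s_i$ and $2h\ge u^+(F)$. Since all degrees are even, $h$ is an integer. Thus
$$h\ge\lceil u^+(F)/2\rceil\ge u(F)-\lfloor s(F)/2\rfloor.$$
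This is (6), which implies both inequalities.

For (2), any two marked pieces have total demand above $Q$. Each trip therefore has at most one marked piece, and the short trips have at most one in total. So at most $\ell+1$ marked pieces lie on open trips. These trips cross $\delta(H)$ at least $2\ell+2$ times, because $H$ separates the depots. Each closed trip with a marked piece crosses $\delta(H)$ at least twice. Hence $h\ge u^+(F)$, which gives (2).

For (4), the comb has $t'\in\{1,2\}$ teeth, each containing exactly one depot. Its handle consists of the $t'+1\le3$ *parts* $H_0,A_1,\dots,A_{t'}$. Charge a closed trip 2 for each part that it meets. Charge an open trip 2 for a part in which it carries more than $Q/2$, and 1 for every other part that it meets. The loads charged 1 can be packed in pairs. Hence the RHS of (4) is at most the total charge plus 3.

By (12), every closed trip contributes at least its charge to $\Lambda$. An open trip that misses $H$ has charge zero and contributes at least 1. An open trip that meets $H$ contributes at least $t'+2$. Its charge is at most $t'+2$, and at most $t'+1$ if it is short. Thus every trip pays its charge, and each of the at least four short trips pays one more. This proves (4), so $x^*\in P_4$. □

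**Remark 1.** For $w>9$, the point $x^*$ also violates (5) on the comb used to define the instance. The left side is $6\ell+6+9\ell/w$ and the RHS is $7\ell+6$. Thus even the inequality with unit coefficients is not implied by $P_1\cap P_2\cap P_3\cap P_4$.
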